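# JAW-U: Conservative Error Assessment from Observed Stability under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted jackknife+ (JAW) is used to estimate the probability that a deployed model misses the label by more than a given tolerance. We ask what this estimate guarantees. The answer is a square-root law: the error probability is at most the square root of twice the mean estimate. This is sharp, so the linear guarantee stated in the literature fails. We then introduce **JAW-U**, which combines the same $n$ refits with $m$ **U**nlabeled test points. Its mean is at least the error probability for every algorithm, every known shift and every sample size. When the noise density and the likelihood ratio are bounded, it overshoots by $O(\sigma+1/n+1/m)$. Here $\sigma$ is the expected largest disagreement between the model and its refits, and need not be known. The standard stability correction overshoots by $\sqrt\sigma$ even when $\sigma$ is known. The terms $\sigma$ and $1/m$ are both necessary.

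## 1 Introduction

**Auditing a deployed model** JAW [Anonymous, 2022] gives predictive intervals with coverage $1-2\alpha$ under covariate shift. Its authors also use it in reverse, to estimate the probability that a prediction is wrong by more than a tolerance $\tau$. The interval theorem does not settle how reliable this is. It concerns a level fixed in advance and is proved entirely through leave-one-out refits, whereas the estimate is a data-dependent level that describes the deployed model.

**Assumed and observed stability** The usual bridge from the refits to the deployed model is stability: one fixes a radius within which their predictions should agree. An auditor rarely knows a good radius, but can see how closely the models agree on the data at hand. Using the observed agreement is delicate, because it is correlated with the residuals. We show that choosing the radius from the data destroys the guarantee, and that a different use of the same information preserves it.

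**This paper makes three contributions:**

1. We find the sharp relation between the mean of JAW's estimate and the true error probability (Theorem 1). A mean estimate near 0.5% is compatible with an error probability of 10%.
2. We construct JAW-U and prove that it never underestimates on average, with no assumption on the algorithm or the labels (Theorem 2).
3. We show that its overshoot is linear in the observed instability (Theorem 3). This rate is optimal, and it cannot be attained from the single test point that JAW uses (Theorem 4).

## 2 Preliminaries and Related Work

### 2.1 Covariate shift

The training points $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from $P=P_X\times P_{Y|X}$. Independently, $Z_{n+1},\dots,Z_{n+m}$ are i.i.d. from $\tilde P=\tilde P_X\times P_{Y|X}$, and only their covariates are observed. As in Tibshirani et al. [2019], the ratio $w=\mathrm d\tilde P_X/\mathrm dP_X$ is known up to a constant. Put

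$$p_i=\frac{w(X_i)}{\sum_{j\le n+1}w(X_j)}\quad(i\le n+1),\qquad \omega_i=\frac{w(X_i)}{\sum_{j\le n}w(X_j)}\quad(i\le n),$$

with $\omega_i=1/n$ if its denominator vanishes. Sums and maxima over $i$ run over $1,\dots,n$ unless marked otherwise.

The *refit* $\hat\mu_{-i}$ is the output of an algorithm $\mathcal A$ on the training data without $Z_i$, and $R_i=|Y_i-\hat\mu_{-i}(X_i)|$. The *deployed model* $\hat\mu$ is any function of the training data. It may be the output of $\mathcal A$ on all $n$ points, or a tuned or compressed model whose construction the auditor cannot repeat. For a fixed $\tau>0$, the target is

$$\mathrm{err}=\mathbb P\{|Y_{n+1}-\hat\mu(X_{n+1})|>\tau\}.$$

A *report* is a bounded nonnegative statistic computed from the observed data, $w$, and the predictions of the $n+1$ models at the $n+m$ covariates. It is *conservative* if its mean is at least $\mathrm{err}$ for every $P_{Y|X}$, $\mathcal A$ and $\hat\mu$.

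For examples and lower bounds only, we assume that $X$ has a coordinate $V$ that is uniform on $[0,1]$ and independent of the other coordinates under both distributions. The shift is otherwise arbitrary. In all these examples, $\mathcal A$ is symmetric and $\hat\mu$ is its output on the full data.

### 2.2 Error assessment with JAW

The published version of JAW [Prinster et al., 2022] reports the smallest level whose interval fits inside $\hat\mu(x)\pm\tau$, where $x=X_{n+1}$. This level is

$$\alpha_E=p_{n+1}+\max\Big\{\sum_i p_i\mathbf 1\{\hat\mu_{-i}(x)+R_i>\hat\mu(x)+\tau\},\ \sum_i p_i\mathbf 1\{\hat\mu_{-i}(x)-R_i<\hat\mu(x)-\tau\}\Big\}.\tag{1}$$

Theorem 3 of that paper, applied to JAW, states that $\mathrm{err}\le2\alpha_E$. Since the right side is random, the natural reading is in expectation. That reading is correct for a model fitted on separate data, even without the factor 2 (Lemma 1).

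Singh et al. [2023] also estimate failure probabilities by inverting predictive intervals. Gauthier et al. [2025] handle data-dependent levels using a held-out calibration set. For exchangeable data, Gasparin [2026] shows that the jackknife+ rank statistic is dominated by a uniform variable in the decreasing convex order. The upper bound in Theorem 1 comes from the weighted form of his inequality.

### 2.3 Stability

Leave-one-out estimates are accurate for stable algorithms [Devroye and Wagner, 1979, Bousquet and Elisseeff, 2002]. The corresponding results for predictive inference widen the interval by a fixed radius and charge for the probability of exceeding it [Barber et al., 2021, Amann et al., 2023, Liang and Barber, 2025]. These bounds involve population stability parameters, which are hard to test for a black box [Kim and Barber, 2023].

The closest precedent for our use of unlabeled data is Kääriäinen [2005], who adds the observed disagreement between classifiers to a cross-validation bound. Classification needs no radius, so our difficulty does not arise there. Elmecker-Plakolm and Wicker [2026] obtain data-dependent stability bounds by certifying whole neighborhoods of the dataset, in the spirit of smooth sensitivity [Nissim et al., 2007]. We use only the $n$ refits that JAW already computes.

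## 3 Proposed method

### 3.1 What JAW's estimate guarantees

**Theorem 1.** *(a) For every symmetric algorithm,*

$$\mathrm{err}\le\sqrt{2\,\mathbb E\alpha_E}.$$

*(b) For all $t,\eta\in(0,1]$ there is a problem with $\mathrm{err}=t$ and*

$$\mathbb E\alpha_E\le t^2/2+\eta+\mathbb Ep_{n+1}.$$

*Its deployed model can be taken arbitrarily close to its refits in the supremum norm.*

**Remarks:** Since $\mathbb Ep_{n+1}\to0$ as $n\to\infty$, part (a) is sharp at every error probability and under every shift. Hence $\mathrm{err}\le2\alpha_E$ fails both pointwise and in expectation, and no constant can replace 2. JAW's interval guarantee is unaffected.

The cause is visible in (1). An error can arise when a large residual and a model disagreement occur at the same point. JAW pairs the disagreement at the test point with residuals at other points, so it needs two rare events in order to register one.

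### 3.2 JAW-U: error assessment with unlabeled test points

Fix any $\lambda>0$. The first ingredient is the weighted leave-one-out error, increased when residuals accumulate just below the tolerance:

$$\widehat K=p_{n+1}+\max_{\varepsilon\ge0}\Big[\sum_i p_i\mathbf 1\{R_i\ge\tau-\varepsilon\}-\lambda\varepsilon\Big].$$

The second measures how far each refit is from the deployed model on the test covariates:

$$\widehat G_i(s)=\frac1m\sum_{j=1}^m\mathbf 1\{|\hat\mu(X_{n+j})-\hat\mu_{-i}(X_{n+j})|>s\},\qquad \hat d_i=\min_{s\ge0}\big[10\lambda s+2\widehat G_i(s)\big].$$

The JAW-U report is

$$\hat q=\widehat K+3\max_i\hat d_i+\frac5m.\tag{2}$$

Both optimizations reduce to sorting. The parameter $\lambda$ is a guess at the scale of the noise density and carries no information about stability.

### 3.3 JAW-U guarantee

**Theorem 2.** *For every $n$, $m$ and $\lambda$, every $w$ and $P_{Y|X}$, every algorithm, and every deployed model,*

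$$\mathbb E\hat q\ge\mathrm{err}.$$

**Remarks:** The algorithm need not be symmetric or stable, and $w$ need not be bounded. The proof is in Appendix C.

1. Failure of Jensen's inequality: If all refits were one model independent of the data, Jensen's inequality would show that $\widehat K$ overestimates its population counterpart. Here each refit has its own maximizing $\varepsilon$ and contributes a single residual. The maximizer can also jump under an arbitrarily small change of the model.
2. Range: The report can exceed 1. It is at most 12, so its truncation at 1 still satisfies the linear bound $\mathrm{err}\le12\,\mathbb E\min(\hat q,1)$.

**Proof sketch:**

1. *Setup*: We replace the error rate of a model by an upper envelope that is Lipschitz in the model. There is one envelope for each penalty slope.
2. *One threshold per refit*: Each refit is evaluated at its own population maximizer. This threshold does not depend on the omitted point, so weighted exchangeability applies.
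3. *Trading slope for continuity*: The maximizer of any refit at one slope is bounded by that of any other refit at a smaller slope, plus a multiple of their distance.
4. *Absorption*: We iterate over a decreasing sequence of slopes. The unknown maximizers telescope away, leaving only the distances between models.

## 4 Comparison with baselines

We compare methods analytically and report no experiments.

### 4.1 Benchmark problems

Define the *observed instability*

$$\hat\sigma=\max_i\max_{j\le n+m}|\hat\mu(X_j)-\hat\mu_{-i}(X_j)|.$$

Let $\mathcal C_\sigma$ be the class of problems with $\tau=1$, conditional density of $Y$ given $X$ at most 1, and $\mathbb E\hat\sigma\le\sigma$. The *excess* $\mathrm{Ex}(\sigma)$ of a report is the supremum over $\mathcal C_\sigma$ of its mean minus $\mathrm{err}$. A good report is conservative on all problems and has small excess on these.

### 4.2 Baselines

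1. **Leave-one-out error** is $p_{n+1}+\sum_i p_i\mathbf 1\{R_i>\tau\}$. It is not conservative: in the example for Theorem 1(b), it equals $p_{n+1}$.
2. **Fixed radius** is the standard stability argument of Section 2.3 written as a report:
$$B_s=p_{n+1}+\sum_i p_i\mathbf 1\{R_i>\tau-s\}+\sum_i\omega_i\widehat G_i(s).$$
3. **Tuned radius** is $\inf_{s\ge0}B_s$. It is an empirical version of the bound of Makarov [1981] for a sum with known marginals.

**Proposition 1.** *(a) Each $B_s$ is conservative, but has $\mathrm{Ex}(\sigma)\ge\sqrt\sigma$ for all $\sigma\in(0,1]$.*

*(b) For every $m$ and $t\in(0,1)$, there is a problem with $\mathrm{err}=t$ and $\mathbb E\inf_sB_s\le t^2+\mathbb Ep_{n+1}$.*

Thus a fixed radius loses a square root in accuracy, even if it is chosen knowing $\sigma$. A tuned radius loses a square root in validity, however many unlabeled points are available.

### 4.3 Result analysis

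**Accuracy of JAW-U** JAW-U avoids both losses.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $w\le M$ and the conditional density of $Y$ given $X$ is at most $\lambda/8$, then for every algorithm and deployed model,*

$$0\le\mathbb E\hat q-\mathrm{err}\le C\Big(\lambda\,\mathbb E\hat\sigma+\frac Mn\Big)+\frac5m.$$

With $\lambda=8$, a single report therefore has $\mathrm{Ex}(\sigma)=O(\sigma+M/n+1/m)$ for all $\sigma$ at once. The bound involves only the instability that the auditor observes, with no leave-two-out fits or worst case over datasets.

**Optimality** The next result applies to all reports.

**Theorem 4.** *Every conservative report satisfies the following.*

*(a) $\mathrm{Ex}(\sigma)\ge\sigma/2$ for $0<\sigma\le1/2$.*

*(b) If $0<\sigma\le1/(8m)$ and $\mathrm{Ex}(0)\le\sigma/2$, then $\mathrm{Ex}(\sigma)\ge1/(16m)$.*

Suppose that $\mathrm{Ex}(\sigma)\le C(\sigma+\eta)$ for all $\sigma$, with $\eta>0$. Taking $\sigma=2C\eta$ in (b) gives $\eta\ge c/m$, where $c>0$ depends only on $C$. JAW's own inputs correspond to $m=1$. So no conservative way of processing those inputs has vanishing excess for all algorithms with $\mathbb E\hat\sigma\to0$.

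## 5 Conclusion and Future Work

JAW's error estimate controls the deployed model only through a square root. Unlabeled test points restore a linear guarantee without further training, at the optimal rate in the observed instability. Like JAW's coverage, this guarantee is an average over training sets and requires the likelihood ratio. Our constants are large and not optimized, so the report may be uninformative in small samples. We have not shown that the term $M/n$ is necessary, and we do not know whether $\lambda$ can be chosen from the data.

## Appendix A: Three lemmas

All maps are assumed measurable. The first lemma is a form of the weighted exchangeability of Tibshirani et al. [2019].

**Lemma 1.** *Let $Z=(Z_1,\dots,Z_{n+1})$, and let $Z^i$ be $Z$ with entries $i$ and $n+1$ swapped. For bounded $\varphi$,*

$$\mathbb E[p_i\varphi(Z)]=\mathbb E[p_i\varphi(Z^i)].\tag{3}$$

*Moreover, if each $g_i$ is a $[0,1]$-valued function determined by the training points other than $Z_i$, then*

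$$\mathbb E\sum_i\omega_i\int g_i\,\mathrm d\tilde P\le\mathbb E\Big[p_{n+1}+\sum_i p_ig_i(Z_i)\Big].\tag{4}$$

*Proof.* The law of $Z$ has density $w(X_{n+1})$ with respect to $P^{n+1}$, and $w(X_{n+1})p_i$ is invariant under the swap. This gives (3).

The left side of (4) is $\mathbb E\sum_i\omega_ig_i(Z_{n+1})$. Since $\omega_i\ge p_i$ and $\sum_i(\omega_i-p_i)=p_{n+1}$, it is at most $\mathbb E[p_{n+1}+\sum_ip_ig_i(Z_{n+1})]$. Now apply (3) to each term. ∎

For a bounded, nondecreasing, right-continuous function $F:[0,\infty)\to[0,\infty)$ and $u>0$, define

$$K_u(F)=\max_{\varepsilon\ge0}\,[F(\varepsilon)-u\lambda\varepsilon].$$

This is the classical Pasch–Hausdorff Lipschitz envelope, evaluated at zero. The maximum is attained by upper semicontinuity. Let $\varepsilon_u(F)$ be the smallest maximizer.

**Lemma 2.** *(a) If $s\ge0$ and $F(\varepsilon)\le F'(\varepsilon+s)+b$ for all $\varepsilon\ge0$, then $K_u(F)\le K_u(F')+u\lambda s+b$.*

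*(b) Let $0<v<u$. If $|K_u(F)-K_u(F')|\le\gamma$ and $|K_v(F)-K_v(F')|\le\gamma$, then*

$$\lambda\varepsilon_u(F)\le\lambda\varepsilon_v(F')+\frac{2\gamma}{u-v}.$$

*Proof.* For (a), evaluate the objective for $F'$ at $\varepsilon_u(F)+s$. For (b), evaluating each maximizer at the other slope gives the first and last inequalities in

$$(u-v)\lambda\varepsilon_u(F)\le K_v(F)-K_u(F)\le K_v(F')-K_u(F')+2\gamma\le(u-v)\lambda\varepsilon_v(F')+2\gamma.\qquad∎$$

The last lemma is a variant of an iteration lemma from elliptic regularity theory [Giaquinta and Giusti, 1982].

**Lemma 3.** *Let $a:(u_-,u_+]\to[0,\infty)$ be bounded, and let $\kappa\in(0,1)$, $h\in\mathbb R$ and $c\ge0$. Suppose that*

$$a(u)+h\le\kappa a(v)+\frac c{u-v}\qquad\text{whenever }u_-<v<u\le u_+.$$

*Then*

$$a(u_+)+\frac h{1-\kappa}\le\frac c{(u_+-u_-)(1-\sqrt\kappa)^2}.$$

*Proof.* Let $u_j=u_-+(u_+-u_-)\kappa^{j/2}$. Apply the hypothesis to $(u,v)=(u_j,u_{j+1})$, multiply by $\kappa^j$, and sum over $j\ge0$. The terms in $a$ telescope, and $\kappa^ja(u_j)\to0$. The remaining sums are geometric. ∎

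## Appendix B: Proof of Theorem 1

**(a)** For distinct $i,j\le n+1$, let $R_{ij}$ be the absolute residual of $Z_i$ under the model fitted to $Z_1,\dots,Z_{n+1}$ with $Z_i$ and $Z_j$ removed. Put

$$T_i=p_i+\sum_{j\le n+1,\,j\ne i}p_j\mathbf 1\{R_{ji}\ge R_{ij}\}.$$

We use the tournament count of Barber et al. [2021]. Let $S\subseteq\{1,\dots,n+1\}$ have total weight $s$. Each pair in $S$ is counted at least once, so $\sum_{i\in S}p_iT_i\ge s^2/2$. Taking $S=\{i:T_i<c\}$ gives

$$\sum_{i\le n+1}p_i(c-T_i)_+\le cs-s^2/2\le c^2/2.$$

Since $\mathcal A$ is symmetric, swapping $i$ and $n+1$ turns $T_{n+1}$ into $T_i$. Summing (3) over $i\le n+1$ therefore gives $\mathbb E(c-T_{n+1})_+\le c^2/2$.

Suppose that $Y_{n+1}>\hat\mu(X_{n+1})+\tau$. Each $j\le n$ counted in $T_{n+1}$ satisfies $\hat\mu_{-j}(X_{n+1})+R_j\ge Y_{n+1}$, so it is counted in the first sum of (1). The case $Y_{n+1}<\hat\mu(X_{n+1})-\tau$ is symmetric. Thus $\alpha_E\ge T_{n+1}$ on the error event, and

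$$c\cdot\mathrm{err}-\mathbb E\alpha_E\le\mathbb E[(c-\alpha_E)\mathbf 1\{\text{error}\}]\le c^2/2.$$

Take $c=\mathrm{err}$.

**(b)** Fix $s\in(0,\tau]$ and let $Y=\tau-s(1-V)$. On datasets of size $n$, let $\mathcal A$ return

$$\hat\mu(x)=-s(1-v+\eta)\mathbf 1\{v>1-t\},$$

and on all others let it return $0$. The deployed model and the refits differ by at most $2s$.

The deployed residual is $\tau+s\eta$ when $V>1-t$, and at most $\tau$ otherwise. So $\mathrm{err}=t$.

The second sum in (1) vanishes, because $R_i\le\tau$ and $\hat\mu\le0$. Index $i$ enters the first sum exactly when $V_{n+1}>1-t$ and $V_i>V_{n+1}-\eta$. This event is independent of the weights and has probability at most $t^2/2+\eta$. ∎

## Appendix C: Proof of Theorem 2

*Step 1: Setup.* For models $\mu,\nu$, define

$$F_\mu(\varepsilon)=\tilde P\{|Y-\mu(X)|\ge\tau-\varepsilon\},\qquad d(\mu,\nu)=\inf_{s\ge0}\big[10\lambda s+\tilde P_X\{|\mu-\nu|>s\}\big].$$

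A union bound shows that $d$ satisfies the triangle inequality. Also $F_\mu(\varepsilon)\le F_\nu(\varepsilon+s)+\tilde P_X\{|\mu-\nu|>s\}$, so Lemma 2(a) gives

$$|K_u(F_\mu)-K_u(F_\nu)|\le d(\mu,\nu)\qquad(0<u\le10).\tag{5}$$

Write $F_i=F_{\hat\mu_{-i}}$, and put

$$\rho=\max_id(\hat\mu,\hat\mu_{-i}),\qquad a(u)=\mathbb E\sum_i\omega_i\lambda\varepsilon_u(F_i)\in[0,1/u].$$

Fix $4<v<u\le10$.

*Step 2: One threshold per refit.* By (5), $K_u(F_i)\ge K_u(F_{\hat\mu})-\rho\ge F_{\hat\mu}(0)-\rho$. Also $F_i(\varepsilon_u(F_i))=K_u(F_i)+u\lambda\varepsilon_u(F_i)$ and $\mathbb EF_{\hat\mu}(0)\ge\mathrm{err}$. Hence

$$\mathrm{err}-\mathbb E\rho+4a(u)\le\mathbb E\sum_i\omega_iF_i(\varepsilon_u(F_i)).$$

The function $g_i(x,y)=\mathbf 1\{|y-\hat\mu_{-i}(x)|\ge\tau-\varepsilon_u(F_i)\}$ is determined by the training points other than $Z_i$. By (4), the right side above is at most

$$\mathbb E\Big[p_{n+1}+\sum_ip_i\mathbf 1\{R_i\ge\tau-\varepsilon_u(F_i)\}\Big]\le\mathbb E\widehat K+\mathbb E\max_l\lambda\varepsilon_u(F_l).$$

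The last inequality follows by taking $\varepsilon=\max_l\varepsilon_u(F_l)$ in the definition of $\widehat K$.

*Step 3: Trading slope for continuity.* Any two refits are within distance $2\rho$. By (5) and Lemma 2(b), for all $i,l$,

$$\lambda\varepsilon_u(F_l)\le\lambda\varepsilon_v(F_i)+\frac{4\rho}{u-v}.$$

Maximize over $l$, average over $i$ with weights $\omega_i$, and combine with Step 2. With $H=\mathrm{err}-\mathbb E\rho-\mathbb E\widehat K$, we obtain

$$a(u)+\frac H4\le\frac{a(v)}4+\frac{\mathbb E\rho}{u-v}.$$

*Step 4: Absorption.* Lemma 3 on $(4,10]$ with $\kappa=1/4$ gives $H/3\le\frac23\mathbb E\rho$. Therefore

$$\mathrm{err}\le\mathbb E\widehat K+3\,\mathbb E\rho.\tag{6}$$

*Step 5: Estimating the distance.* Condition on the training data and fix an index $i$ attaining $\rho$. Let $G(s)=\tilde P_X\{|\hat\mu-\hat\mu_{-i}|>s\}$. Then

$$\rho\le\hat d_i+S,\qquad S=\sup_s[G(s)-2\widehat G_i(s)].$$

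By the quantile transform, $S$ is stochastically at most $\max_{1\le j\le m+1}[U_{(j)}-2(j-1)/m]$. Here $U_{(1)},\dots,U_{(m)}$ are uniform order statistics and $U_{(m+1)}=1$.

Write $U_{(j)}=\Gamma_j/\Gamma_{m+1}$, where the $\Gamma_j$ are partial sums of independent standard exponentials. These ratios are independent of $\Gamma_{m+1}$, so the conditional mean of $\Gamma_j$ given the ratios is $(m+1)U_{(j)}$. Jensen's inequality gives

$$(m+1)\,\mathbb ES\le\mathbb E\sup_{j\ge1}[\Gamma_j-2(j-1)].$$

This supremum is $\Gamma_1$ plus the supremum of a random walk started at zero, with steps of mean $-1$ and variance 1. For a walk with i.i.d. steps of negative mean, the expected supremum is at most the variance divided by twice the absolute mean [Kingman, 1962]. Hence $\mathbb ES\le3/(2(m+1))$.

It follows that $3\,\mathbb E\rho\le3\,\mathbb E\max_i\hat d_i+5/m$. Together with (6), this proves the theorem. ∎

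## Appendix D: Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound, assume $\mathbb E\hat\sigma<\infty$ and write $w_i=w(X_i)$. The main task is to show that the dependent residuals $R_i$ do not accumulate near $\tau$.

*Step 1: Setup.* Define

$$N(\varepsilon)=\frac1n\sum_{j\le n}w_j\mathbf 1\{|R_j-\tau|\le\varepsilon\},\qquad N_i(\varepsilon)=\frac1n\sum_{j\le n,\,j\ne i}w_j\mathbf 1\big\{\big||Y_j-\hat\mu_{-i}(X_j)|-\tau\big|\le\varepsilon\big\}.$$

The function $N_i$ does not depend on $Z_i$. Since $|\hat\mu_{-i}(X_j)-\hat\mu_{-j}(X_j)|\le2\hat\sigma$, we have

$$N_i(\varepsilon)\le N(\varepsilon+2\hat\sigma),\qquad N(\varepsilon)\le N_i(\varepsilon+2\hat\sigma)+M/n.$$

Put $\gamma=2\lambda\hat\sigma+M/n$. Lemma 2(a) gives $|K_u(N)-K_u(N_i)|\le\gamma$ for $u\le1$.

For $u\in(0.8,0.9]$, let $r_u(F)=\lambda\varepsilon_u(F)+K_u(F)$. Let $v<u$ lie in this range. Lemma 2(b) and the monotonicity of $K_u$ in $u$ give

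$$r_u(N)\le r_v(N_i)+\frac{3\gamma}{u-v},\qquad r_u(N_i)\le r_v(N)+\frac{3\gamma}{u-v}.\tag{7}$$

Since $K_u(N)\ge0$, we also have

$$N(r_u(N)/\lambda)\ge N(\varepsilon_u(N))=K_u(N)+u\lambda\varepsilon_u(N)\ge0.8\,r_u(N).\tag{8}$$

In particular, $r_u(N)\le M/0.8$.

*Step 2: A contraction.* If $r_u(N)\ge18\gamma/(u-v)$, then (7) gives $r_u(N)\le1.2\,r_v(N_i)$ for every $i$. Using (8) in that case, we see that always

$$r_u(N)\le\frac{18\gamma}{u-v}+\frac1{0.8\,n}\sum_iw_i\mathbf 1\{|R_i-\tau|\le1.2\,r_v(N_i)/\lambda\}.$$

Given $X_i$ and the other training points, the $i$th event confines $Y_i$ to a set of length at most $4.8\,r_v(N_i)/\lambda$. Its conditional probability is therefore at most $0.6\,r_v(N_i)$. Since $w_i$ has mean 1 and is independent of $N_i$,

$$\mathbb Er_u(N)\le\frac{18\,\mathbb E\gamma}{u-v}+\frac3{4n}\sum_i\mathbb Er_v(N_i).$$

For $0.8<v'<u$, take $v=(u+v')/2$ and apply the second inequality of (7) to the slopes $v$ and $v'$. This gives

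$$\mathbb Er_u(N)\le\frac34\mathbb Er_{v'}(N)+\frac{41\,\mathbb E\gamma}{u-v'}.$$

Lemma 3 with $h=0$ yields $\mathbb EK_{0.9}(N)\le\mathbb Er_{0.9}(N)\le C_1\mathbb E\gamma$ for an absolute constant $C_1$.

*Step 3: Collecting terms.* By Chebyshev's inequality, $\sum_iw_i\ge0.9n$ except with probability at most $100M/n$. When this holds, $p_i\le w_i/(0.9n)$, so

$$\max_{\varepsilon\ge0}\Big[\sum_ip_i\mathbf 1\{\tau-\varepsilon\le R_i<\tau\}-\lambda\varepsilon\Big]\le\frac{K_{0.9}(N)}{0.9}.$$

The left side never exceeds 1. Hence

$$\mathbb E\widehat K\le\mathbb Ep_{n+1}+\mathbb E\sum_ip_i\mathbf 1\{R_i\ge\tau\}+\frac{C_1\mathbb E\gamma}{0.9}+\frac{100M}n.$$

Changing measure to $P^{n+1}$ gives $\mathbb Ep_{n+1}\le M/(n+1)$. By (3), the second term is at most

$$\mathbb P\{|Y_{n+1}-\hat\mu(X_{n+1})|\ge\tau-\hat\sigma\}\le\mathrm{err}+\frac\lambda4\mathbb E\hat\sigma,$$

where we condition on everything except $Y_{n+1}$ and use the density bound. Finally, taking $s=\hat\sigma$ shows that $\hat d_i\le10\lambda\hat\sigma$. Substituting these bounds in (2) completes the proof. ∎

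## Appendix E: Proofs of the remaining lower bounds

### E.1 Proof of Proposition 1

Let $E_\theta=\{(\sum_iV_i)\bmod1<\theta\}$, an event of probability $\theta$. The use of a modular sum in (b) follows Bian and Barber [2023].

**(a)** For each $i$, an error of $\hat\mu$ at $(x,y)$ implies that $|y-\hat\mu_{-i}(x)|>\tau-s$ or $|\hat\mu(x)-\hat\mu_{-i}(x)|>s$. Integrate over $\tilde P$, average with weights $\omega_i$, and apply (4). This shows that $B_s$ is conservative.

Now let $\tau=1$, let $Y$ be uniform on $[0,1]$ independently of $X$, and let all refits be $0$. If $s\ge1$, then $\hat\mu=0$ already gives excess at least 1.

If $s<1$, choose $c\in(s,1]$ and $\theta=\min(1,\sigma/c)$. Let $\hat\mu\equiv c$ on $E_\theta$ and $\hat\mu\equiv0$ otherwise. This problem lies in $\mathcal C_\sigma$, with $\mathrm{err}=0$ and $\mathbb EB_s\ge s+\theta$. Letting $c\downarrow s$ gives

$$\mathrm{Ex}(\sigma)\ge s+\min(1,\sigma/s)\ge\sqrt\sigma.$$

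**(b)** Let $Y\equiv0$. Set $\hat\mu_{-i}(x)=0.3\tau$ if $(v+\sum_{j\le n,\,j\ne i}V_j)\bmod1<t$, and $\hat\mu_{-i}(x)=0.5\tau$ otherwise. Let $\hat\mu\equiv1.1\tau$ on $E_t$ and $\hat\mu\equiv0.5\tau$ otherwise. Then $\mathrm{err}=t$.

Off $E_t$, all $R_i$ equal $0.5\tau$ and all disagreements are at most $0.2\tau$. So $B_{0.2\tau}=p_{n+1}$.

On $E_t$, all $R_i$ equal $0.3\tau$, and each $\widehat G_i(0.6\tau)$ has conditional mean $t$. So $B_{0.6\tau}-p_{n+1}$ has conditional mean $t$. Averaging the two cases gives the claim. ∎

### E.2 Proof of Theorem 4

Fix $\sigma$. Let $g(\theta)$ be the mean of the report on the following artificial input:

- The covariates have their usual law, and the training labels are independent uniforms on $[0,1]$.
- All refits predict $0$, and $\hat\mu$ predicts $0$ at the training covariates.
- At the test covariates, $\hat\mu(X_{n+j})=-\sigma\xi_j$ for independent Bernoulli($\theta$) variables $\xi_j$.

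Since the report is nonnegative,

$$g(\theta)=\sum_{j=0}^mc_j\theta^j(1-\theta)^{m-j},\qquad c_j\ge0.$$

The case $\theta=0$ is produced by the constant algorithm $0$, which has $\mathrm{err}=0$. Thus $c_0\le\mathrm{Ex}(0)$.

We realize this input in two ways. Split the range of $V$ into $L$ equal cells, some of which are marked. On datasets of size $n$, the algorithm predicts $-\sigma$ on marked cells containing no training point, and $0$ elsewhere. On other datasets it predicts $0$.

In both constructions below, the input has the artificial law conditionally on the covariates, provided no two covariates share a cell. The exception has probability at most $(n+m)^2/L$. Since the report is bounded, its effect vanishes as $L\to\infty$.

*Benign problems.* Let $Y$ be uniform independently of $X$, and mark cells independently with probability $\theta$. Every marking gives a problem in $\mathcal C_\sigma$, and the average of $\mathrm{err}$ over markings is at most $\theta\sigma$. Hence

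$$\mathrm{Ex}(\sigma)\ge g(\theta)-\theta\sigma.\tag{9}$$

*Adversarial problems.* Give each cell an independent uniform label, and let $Y$ be the label of the cell containing $V$. Mark the cells whose label exceeds $1-\sigma$. This realizes $\theta=\sigma$. The deployed model errs on every marked cell with no training point, so the average of $\mathrm{err}$ is at least $\sigma(1-n/L)$. The report is conservative for each labeling, and therefore

$$g(\sigma)\ge\sigma.\tag{10}$$

Taking $\theta=\sigma$ in (9) gives $\mathrm{Ex}(\sigma)\ge\sigma-\sigma^2$, which proves (a).

For (b), combine (10) with $c_0\le\sigma/2$ to get $\sum_{j\ge1}c_j\sigma^j\ge\sigma/2$. Take $\theta=1/(2m)\ge\sigma$. Then $(1-\theta)^m\ge1/2$, and $\theta^j\ge(\theta/\sigma)\sigma^j$ for $j\ge1$. So $g(\theta)\ge\theta/4$. Since $\sigma\le1/8$, inequality (9) gives

$$\mathrm{Ex}(\sigma)\ge\frac\theta8=\frac1{16m}.\qquad∎$$
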